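# One Softmax Layer Suffices for Universal Approximation Under Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Kratsios, Zamanlooy, Liu and Dokmanić showed that a probabilistic transformer can approximate a function with values in a compact, possibly non-convex, set $K$ while every sample of its output lies in $K$. Their proof takes a Lipschitz random projection from metric geometry and then approximates it with a deep measure-valued network. We replace both steps by one affine map and the inequality $te^{-t^2}\le 1$. The resulting decoder has a single hidden layer, and the error bound loses its factor of the dimension. The same estimate proves their Deep Maximum Theorem without measurable selection or Lusin's theorem. The constraint, the error bound, both widths and the size of the decoder are obtained from first principles. A classical unconstrained rate is cited only to bound the encoder's depth. The depth printed in the original paper is false in general, as we show, and we prove a corrected bound.

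## 1 Introduction

A learning problem often comes with a set $K\subseteq\mathbb R^m$ of admissible outputs, such as a manifold of poses or a set of solvent portfolios. A feedforward network that approximates a $K$-valued function has outputs near $K$, which is not enough when every violation matters. Kratsios, Zamanlooy, Liu & Dokmanić (2022), henceforth [KZLD], resolved this by letting the model output a probability measure on finitely many points of $K$. Their main result is the Constrained Universal Approximation Theorem [KZLD, Theorem 2.7].

Their proof imports an unconstrained encoder from Kratsios & Papon (2022) and then enforces the constraint with two substantial theorems. The first, by Bruè et al. (2021), gives a Lipschitz random projection onto a doubling set. The second, by Kratsios (2023), approximates that projection in Wasserstein space by a deep network. Later measure-valued approximation theorems (Kratsios et al., 2023; Wang et al., 2026) also call on a universal approximator to produce the weights of the output measure. This raises a question:

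*Does enforcing the constraint require an approximation theorem at all?*

It does not. This paper makes three contributions.

1. We prove the Constrained Universal Approximation Theorem with an explicit decoder, whose analysis takes a few lines.
2. We deduce the Deep Maximum Theorem [KZLD, Theorem 2.2] from the same estimate.
3. We match or improve the complexity estimates of [KZLD], except for the encoder's depth, which we disprove and correct.

The weights we use are classical. They are normalized radial basis functions (Shepard, 1968; Moody & Darken, 1989), and it is well known that they are a softmax of affine functions (see, e.g., Snell et al., 2017). Liu et al. (2025) use affine attention scores to partition the input space. The closest work is Shi & Liao (2026, Lemma 1), who approximate scalar Hölder functions with exactly these weights by separating near centres from far ones. Our observation is that these weights can serve as the entire decoder of [KZLD]. This needs an estimate in Wasserstein distance, for an arbitrary compact set, at query points off that set. We obtain it without any case distinction.

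### 1.1 Probabilistic Attention with Affine Scores

Given scores $w\in\mathbb R^N$ and *particles* $Y_1,\dots,Y_N\in K$, the probabilistic attention of [KZLD] is
$$
\operatorname{P-attention}(w,Y)=\sum_{i=1}^N p_i\,\delta_{Y_i},\qquad p_i=\frac{e^{w_i}}{\sum_j e^{w_j}}. \tag{1}
$$
It is supported in $K$ whatever the scores are, so only accuracy is at stake.

Fix points $z_1,\dots,z_N$. For a query $z$, the scores $-\beta^2\|z-z_i\|^2$ with $\beta$ large put almost all the mass on points that are almost nearest to $z$. Adding $\beta^2\|z\|^2$ to every score leaves (1) unchanged and makes the scores affine in $z$. For a non-convex set, several points far from each other may be almost nearest. This does no harm, because we bound only the expected distance from $z$ and never ask which point wins.

### 1.2 Qualitative Results: Approximate Minimizers

**Informal Theorem 1.1.** *Let $L$ be a continuous loss and let $C_x$ be measurably varying soft constraints. A network with one hidden layer, followed by (1), always has its output supported in $K$. With probability at least $1-\epsilon$ over $x$, this output is $\epsilon$-close to a minimizer of $L(x,\cdot)$ on $C_x\cap K$.*

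### 1.3 Quantitative Results: Encoder and Decoder

**Informal Theorem 1.2.** *Suppose that a diffeomorphism $\Phi$ carries $K$ into $\mathbb R^d$. One shallow decoder with $O(\epsilon^{-d})$ particles turns any $\epsilon$-approximation of $\Phi\circ f$ into an $O(\epsilon)$-approximation of $f$ that is supported in $K$.*

| | Proof in [KZLD] | This paper |
|---|---|---|
| Encoder width | $d(4n+10)$ | $d(2n+11)+1$ |
| Encoder depth | $O(\epsilon^{-4n/(3(kn+1))})$, false in general | $O(\epsilon^{-n/(2k)}\log\epsilon^{-1})$ |
| Decoder width | $d+N+2$ | $\max\{d+1,N\}$ |
| Decoder depth | $O((N^{3/2}\epsilon^{-2})^{2d})$ | one hidden layer |
| Scores $N$ | $O(\epsilon^{-d})$ | $(1+4\operatorname{diam}\Phi(K)/\epsilon)^d$ |
| Particles per score $Q$ | $O(\epsilon^{-d})$ | $1$ |

*Table 1: Upper bounds for a $C^k$ target on $[0,1]^n$, with both tolerances equal to $\epsilon/2$, as $\epsilon\to0$.*

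### 1.4 Notation and Background

**Optimal Transport.** Norms are Euclidean unless indicated, and $\mathcal W_1$ is the Wasserstein-1 distance. A measure has only one coupling with a point mass, so
$$
\mathcal W_1\Big(\sum_i p_i\delta_{Y_i},\,\delta_y\Big)=\sum_i p_i\|Y_i-y\|. \tag{2}
$$
We need nothing else about $\mathcal W_1$. For a set $B$, put $\mathcal W_1(\mu,B)=\inf_{y\in B}\mathcal W_1(\mu,\delta_y)$. The model of [KZLD] also allows each $\delta_{Y_i}$ in (1) to be an average of $Q$ point masses. Our constructions have $Q=1$.

**Function Spaces.** For $\mathcal X\subseteq[0,1]^n$ and an integer $k\ge0$, the class $C^k_{tr}(\mathcal X,K)$ consists of the maps $\mathcal X\to K$ that have a $C^k$ extension $\mathbb R^n\to\mathbb R^m$.

**Neural Networks.** A $\sigma$-network alternates affine maps with coordinatewise applications of $\sigma$, beginning and ending with an affine map. Its depth is the number of affine maps, and its width is the largest dimension of a layer. In [KZLD] the last map has no bias. One constant neuron supplies that bias, and the widths in our theorems include it. We write $u_+=\max\{u,0\}$ for the ReLU.

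**Set-Valued Analysis.** A family $\{C_x\}_{x\in\mathbb R^n}$ of subsets of $\mathbb R^m$ is *weakly measurable* if $\{x:C_x\cap U\ne\emptyset\}$ is Borel for every open $U$.

## 2 Main Results

The two theorems are proved in Appendix B.

### 2.1 Qualitative Approximation: The Deep Maximum Theorem

**Assumption 2.1.** The activation $\sigma:\mathbb R\to\mathbb R$ is continuous and has a non-zero derivative at some point $t_0$.

**Theorem 2.2 (Deep Maximum Theorem).** *Let Assumption 2.1 hold. Let $K\subseteq\mathbb R^m$ be non-empty and compact, and let $\{C_x\}$ be a weakly measurable family of closed sets, each meeting $K$. Let $L:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be continuous, and let $\mathbb P$ be a Borel probability measure on $\mathbb R^n$.*

*For every $\epsilon\in(0,1]$ there are particles $Y_1,\dots,Y_N$ and a $\sigma$-network $\hat f:\mathbb R^n\to\mathbb R^N$, with one hidden layer and width at most $\max\{n+1,N\}$, such that $\hat F=\operatorname{P-attention}(\hat f(\cdot),Y)$ satisfies:*

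(i) **Exact Constraint Satisfaction:** *$\operatorname{supp}\hat F(x)\subseteq K$ for all $x\in\mathbb R^n$.*

(ii) **Probable Approximate Optimality:** *there is a compact set $\mathcal X_\epsilon$ with $\mathbb P(\mathcal X_\epsilon)\ge1-\epsilon$ on which*
$$
\mathcal W_1\Big(\hat F(x),\ \operatorname*{argmin}_{y\in C_x\cap K}L(x,y)\Big)\le\epsilon .
$$

### 2.2 Quantitative Approximation: The Constrained Theorem

Fix a non-empty compact $K\subseteq\mathbb R^m$, a non-empty $\mathcal X\subseteq[0,1]^n$, and $f\in C^k_{tr}(\mathcal X,K)$ with $k\ge0$.

**Assumption 2.3 (Loss).** For $x\in\mathcal X$ and $y\in K$ we have $0\le L(x,y)\le l(\|f(x)-y\|)$, where $l:[0,\infty)\to[0,\infty)$ is continuous and $l(0)=0$.

Non-negativity of $L$ is implicit in [KZLD], whose proof uses it to see that $f(x)$ is a minimizer.

**Assumption 2.4 (Latent Dimension).** A smooth diffeomorphism $\Phi$ of $\mathbb R^m$ maps $K$ into $\mathbb R^d\times\{0\}\cong\mathbb R^d$, where $d\ge2$.

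In [KZLD] one also writes $d\in\Theta(m^{1/s})$ to express the rates through $m$. We let $\Lambda>0$ be any Lipschitz constant of $\Phi^{-1}$ on $\Phi(K)$. One exists because $\Phi^{-1}$ has bounded derivative on a ball containing $\Phi(K)$. The constant $\operatorname{Lip}(\Phi^{-1})$ of [KZLD], taken over a neighbourhood of $\Phi(K)$, is an admissible choice.

**Assumption 2.5 (Activation).** The function $\sigma_0$ is continuous, piecewise linear and not affine.

The activations of [KZLD] form a continuous family $\{\sigma_t\}_{t\in[0,1]}$ joining such a $\sigma_0$ to a smooth non-polynomial $\sigma_1$. We use only $\sigma_0$.

**Theorem 2.6 (Constrained Universal Approximation).** *Let Assumptions 2.3–2.5 hold, and let $\epsilon_K,\epsilon_f>0$. There are $\sigma_0$-networks $\hat{\mathcal E}:\mathbb R^n\to\mathbb R^d$ and $\hat D:\mathbb R^d\to\mathbb R^N$ and particles $Y_1,\dots,Y_N\in K$ such that, with $\hat{\mathcal D}=\operatorname{P-attention}(\hat D(\cdot),Y)$, the following hold.*

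(i) **Exact Constraint Satisfaction:** *$\operatorname{supp}\hat{\mathcal D}(\hat{\mathcal E}(x))\subseteq K$ for all $x\in\mathbb R^n$.*

(ii) **Universal Approximation:** *for all $x\in\mathcal X$,*
$$
\mathcal W_1\Big(\hat{\mathcal D}(\hat{\mathcal E}(x)),\ \operatorname*{argmin}_{y\in K}L(x,y)\Big)
\le \mathcal W_1\big(\hat{\mathcal D}(\hat{\mathcal E}(x)),\delta_{f(x)}\big)
\le \epsilon_K+4\Lambda\epsilon_f .
$$

(iii) **Size:** *$\hat{\mathcal E}$ has width at most $d(2n+11)+1\le d(4n+10)$. The network $\hat D$ has one hidden layer and width at most $\max\{d+1,N\}$, and*
$$
N\le\Big(1+\frac{2\operatorname{diam}\Phi(K)}{\epsilon_f+\epsilon_K/(2\Lambda)}\Big)^d .
$$

(iv) **Encoder Depth:** *if $k\ge1$, then $\hat{\mathcal E}$ has depth at most*
$$
C\,(1+\eta^{-n/(2k)})\log(2+\eta^{-1}), \tag{3}
$$
*where $\eta=\epsilon_f/\sqrt d$. The constant $C$ depends only on $n$, $k$ and a bound on the $C^k([0,1]^n)$ norms of the coordinates of $\Phi\circ\boldsymbol f$, for a $C^k$ extension $\boldsymbol f$ of $f$.*

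Since $4\le 2d$, part (ii) gives the bound $\epsilon_K+c\operatorname{Lip}(\Phi^{-1})\,d\,\epsilon_f$ of [KZLD] with absolute constant $c=2$. As in their proof, the estimate holds on the domain $\mathcal X$ of $f$. If $f$ is continuous and $K$-valued on the whole cube, one may take $\mathcal X=[0,1]^n$, since $k=0$ is allowed.

### 2.3 Applications

In the setting of Theorem 2.6, let $Y^x$ have law $\hat{\mathcal D}(\hat{\mathcal E}(x))$.

**Corollary 2.7 (Expected Loss).** *If $l$ is increasing and concave, then $\mathbb E[L(x,Y^x)]\le l(\epsilon_K+4\Lambda\epsilon_f)$ on $\mathcal X$.*

**Corollary 2.8 (Convex Constraints).** *If $K$ is convex, then the classical attention output $\mathbb E[Y^x]$ lies in $K$ for every $x\in\mathbb R^n$, and $\|\mathbb E[Y^x]-f(x)\|\le\epsilon_K+4\Lambda\epsilon_f$ on $\mathcal X$.*

## 3 Discussion

A Lipschitz random projection controls the distance between its outputs at any two inputs. Constrained approximation needs only to compare one output with one point mass, and (2) turns that comparison into a weighted average of distances. This is why a softmax layer suffices.

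The decoder does not depend on $f$, and it works with every $\epsilon_f$-accurate encoder. Any unconstrained approximation rate for $\Phi\circ f$ is therefore also a constrained rate for $f$, at the cost of one hidden layer and $N$ particles.

## References

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

E. Bruè, S. Di Marino and F. Stra. Linear Lipschitz and $C^1$ extension operators through random projection. *J. Funct. Anal.* 280, 2021.

B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. Syst. Sci.* 54, 1997.

P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.

A. Kratsios. Universal regular conditional distributions via probabilistic transformers. *Constr. Approx.*, 2023. arXiv:2105.07743.

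A. Kratsios, C. Liu, M. Lassas, M. V. de Hoop and I. Dokmanić. An approximation theory for metric space-valued functions with a view towards deep learning. arXiv:2304.12231, 2023.

A. Kratsios and L. Papon. Universal approximation theorems for differentiable geometric deep learning. *JMLR* 23, 2022.

[KZLD] A. Kratsios, B. Zamanlooy, T. Liu and I. Dokmanić. Universal approximation under constraints is possible with transformers. *ICLR*, 2022. arXiv:2110.03303.

H. Liu, J. Y.-C. Hu, Z. Song and H. Liu. Attention mechanism, max-affine partition, and universal approximation. arXiv:2504.19901, 2025.

E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.

J. Moody and C. J. Darken. Fast learning in networks of locally-tuned processing units. *Neural Computation* 1, 1989.

D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. *Proc. ACM National Conference*, 1968.

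Z. Shi and W. Liao. Learning theory of transformers: local-to-global approximation via softmax partition of unity. arXiv:2605.08811, 2026.

J. Snell, K. Swersky and R. Zemel. Prototypical networks for few-shot learning. *NeurIPS*, 2017.

Y. Wang, Z. Wang, W. Lu, C. Shen, J. Liu, Z. Xiao, L. Luo and Q. Wang. From distributions to stochastic processes: neural approximation of measure-valued maps. arXiv:2609.33649, 2026.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

D. Yarotsky and A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. *NeurIPS*, 2020. arXiv:1906.09477.

## A Precise Comparison of the Complexities

The widths, the decoder's depth and $Q$ can be compared directly in Table 1. The other two entries need comment. Nothing in this appendix is used in the proofs.

**The number of scores.** The proof in [KZLD] obtains the exponent $d$ for $N$, which their tables print as $m/2$ or $m/s$. Theorem 2.6 gives any exponent that is at least $d$, and no smaller exponent is possible in general. Indeed, let $\bar Y_i$ be the mean of the $Q$ particles attached to score $i$. By (2) and convexity, the error at $x$ is at least $\min_i\|\bar Y_i-f(x)\|$. If $f(\mathcal X)$ is a $d$-dimensional cube, error $\epsilon$ therefore forces $N\ge c\,\epsilon^{-d}$.

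For unequal tolerances, their proof bounds the decoder's error by $\operatorname{Lip}(\Phi^{-1})\epsilon_K$ and then drops this factor. With the same normalization, that is, with $\Lambda\epsilon_K$ in place of $\epsilon_K$, we get
$$N\le\big(1+4\operatorname{Lip}(\Phi|_K)\operatorname{diam}(K)/\epsilon_K\big)^d.$$
This has the order given in their Table 2, without its powers of $d$.

**The encoder's depth.** The printed bound is $O(d(1+\epsilon_f^{-\gamma}))$ with $\gamma=\frac{4n}{3(kn+1)}<\frac43$. Suppose $f\in C^r_{tr}(\mathcal X,K)$ for an integer $r>3(kn+1)/8$. Then $n/(2r)<\gamma$, so (3), with $r$ in place of $k$, is
$$O(1+d^{\gamma/2}\epsilon_f^{-\gamma})=O(d(1+\epsilon_f^{-\gamma})).$$
We thus recover the printed bound for $C^{kn}$ targets in every dimension. For $C^k$ targets we recover it when $n=1$, and when $n=2$ and $k\ge2$.

For all other pairs $(n,k)$ one has $\gamma<n/(2k)$, and we do not claim the printed bound. Piecewise-linear networks of fixed width cannot beat the exponent $n/(2k)$ uniformly over a ball of targets of smoothness $k$ (Yarotsky & Zhevnerchuk, 2020, Theorem 3.2). Appendix D shows more when $n>96k$: the printed table fails for a single target, however the work is shared between encoder and decoder.

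## B Proofs

### B.1 Lemmata

The first lemma is all that is needed to enforce the constraint.

**Lemma B.1 (Affine Scores).** *Let $Z\subseteq\mathbb R^d$ be non-empty and compact, let $\psi:Z\to K$ be $\Lambda$-Lipschitz, and let $\rho>0$. There are $N\le(1+2\operatorname{diam}(Z)/\rho)^d$, particles $Y_1,\dots,Y_N\in K$ and an affine map $A:\mathbb R^d\to\mathbb R^N$ such that, for all $z\in\mathbb R^d$ and $u\in Z$,*
$$
\mathcal W_1\big(\operatorname{P-attention}(A(z),Y),\,\delta_{\psi(u)}\big)\le2\Lambda\,(\|z-u\|+\rho).
$$

*Proof.* Let $z_1,\dots,z_N$ be a maximal $\rho$-separated subset of $Z$. The open balls of radius $\rho/2$ about these points are disjoint and lie in a ball of radius $\operatorname{diam}(Z)+\rho/2$. Comparing volumes gives the bound on $N$. Set
$$
Y_i=\psi(z_i),\qquad A(z)_i=\beta^2\big(2\langle z,z_i\rangle-\|z_i\|^2\big),\qquad \beta=N/\rho .
$$
Write $r_i=\|z-z_i\|$ and $r=\min_i r_i$. Maximality gives $r\le\|z-u\|+\rho$. Since $A(z)_i=\beta^2(\|z\|^2-r_i^2)$, the softmax weights satisfy
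$$
p_i=\frac{e^{-\beta^2r_i^2}}{\sum_je^{-\beta^2r_j^2}}\le e^{-\beta^2(r_i^2-r^2)}\le e^{-\beta^2(r_i-r)^2}.
$$
From $te^{-t^2}\le1$ we get $p_i(r_i-r)\le1/\beta=\rho/N$, and hence $\sum_ip_ir_i\le r+\rho$. By (2), the distance to be bounded is
$$
\sum_ip_i\|\psi(z_i)-\psi(u)\|\le\Lambda\sum_ip_i\big(r_i+\|z-u\|\big)\le2\Lambda(\|z-u\|+\rho).\qquad\blacksquare
$$

To write $A$ as a network with a hidden layer, we use a difference quotient, as in Kidger & Lyons (2020). If $\sigma'(t_0)\ne0$, define coordinatewise
$$
I_h(z)=\frac{\sigma(t_0+hz)-\sigma(t_0)}{h\,\sigma'(t_0)},\qquad h>0. \tag{4}
$$
Then $I_h(z)\to z$ uniformly on bounded sets as $h\to0$. For $\sigma=\sigma_0$ we take $t_0$ inside a linear piece of non-zero slope, so that $I_h(z)=z$ on any given bounded set once $h$ is small. In both cases $A\circ I_h$ is a network with one hidden layer of $d+1$ neurons, counting the constant one.

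The second lemma is ordinary unconstrained approximation and does not involve $K$. We include a proof for completeness. It combines the cones of McShane (1934), a running maximum as in Hanin & Sellke (2017), and the interchangeability of piecewise-linear activations (Yarotsky, 2017, Proposition 1).

**Lemma B.2 (Encoder).** *Let $g:[0,1]^n\to\mathbb R^d$ be continuous and let $\eta>0$. Some $\sigma_0$-network of width at most $d(2n+11)+1$ approximates each coordinate of $g$ uniformly within $\eta$. If $g$ is $C^k$ with $k\ge1$, its depth can be bounded by (3), with $C$ depending only on $n$, $k$ and a bound on the $C^k$ norms of the coordinates of $g$.*

Only the last sentence of the lemma uses a cited result.

> **Unconstrained rate** (Yarotsky & Zhevnerchuk, 2020, Theorem 4.1). Fully connected ReLU networks of width $2n+10$ with $W$ weights approximate every real function in the unit ball of the Hölder space $C^{k-1,1}([0,1]^n)$ with uniform error at most $c_{n,k}(W^{-1}\log W)^{2k/n}$.

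*Proof of Lemma B.2.* First take $d=1$ and the ReLU activation. Since $g$ is bounded and uniformly continuous, there is $M>0$ with $|g(x)-g(a)|\le\eta/2+M\|x-a\|_1$ for all $x,a$ in the cube. Choose an $\eta/(4M)$-net $a_1,\dots,a_T$ of the cube for $\|\cdot\|_1$, and put
$$
c_j(x)=g(a_j)-M\|x-a_j\|_1,\qquad u_0=\min g,\qquad u_j=\max\{u_{j-1},c_j\}.
$$
Every $c_j(x)$ is at most $g(x)+\eta/2$, and the $a_j$ nearest to $x$ gives $c_j(x)\ge g(x)-\eta$. Thus $|u_T-g|\le\eta$.

Let layer $j$ contain the $2n$ neurons $(\pm(x-a_j))_+$. Let layer $j+1$ also contain the three neurons in
$$u_j=(u_{j-1})_+-(-u_{j-1})_++(c_j-u_{j-1})_+ .$$
By induction, $x$, $c_j$ and $u_{j-1}$ are affine functions of layer $j$ for $j\le T$. So this is a network of width $2n+3$ computing $u_T$. If $g$ is $C^k$, use instead the quoted network of width $2n+10$, for which $W$ of the order (3) gives error at most $\eta$.

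Now pass to $\sigma_0$. All signals are bounded on the cube, so by (4) one neuron transmits a signal $u$ exactly. At a breakpoint $t_1$ of $\sigma_0$ with left and right slopes $a\ne b$, we have, for small $h>0$,
$$
\sigma_0(t_1+hu)-\sigma_0(t_1)=h\big(au+(b-a)u_+\big).
$$
One further neuron therefore yields $u_+$. Rectifying one coordinate at a time replaces a ReLU layer of width $w\le2n+10$ by $w$ layers of width $w+1$. Finally, run the $d$ scalar networks side by side, pad them to equal depth with (4), and add the constant neuron. $\blacksquare$

### B.2 Proof of Theorem 2.2

For a non-empty compact $H\subseteq K$, let $v_H(x)=\min_{y\in C_x\cap H}L(x,y)$, with $\min\emptyset=\infty$. We first check that $v_H$ is Borel, using
$$
v_H(x)=\sup_{t\in\mathbb N}\ \min_{y\in H}\big(L(x,y)+t\operatorname{dist}(y,C_x)\big).
$$
The inequality "$\ge$" is clear. If the right side is finite, minimizers $y_t$ satisfy $\operatorname{dist}(y_t,C_x)\to0$. A limit point of $(y_t)$ then lies in $C_x\cap H$ and gives "$\le$". The inner minimum equals the infimum over a fixed countable dense subset of $H$, and $x\mapsto\operatorname{dist}(y,C_x)$ is Borel by weak measurability. Hence $v_H$ is Borel.

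Cover $K$ by finitely many non-empty compact sets $H_j\subseteq K$ of diameter at most $\epsilon/2$, and pick $b_j\in H_j$. The Borel set $B_j=\{v_{H_j}=v_K\}$ consists of the $x$ for which $H_j$ contains a minimizer of $L(x,\cdot)$ on $C_x\cap K$. These sets cover $\mathbb R^n$. By inner regularity, there are compact sets $X_j\subseteq B_j\setminus\bigcup_{i<j}B_i$ whose union $\mathcal X_\epsilon$ has probability greater than $1-\epsilon$.

Define $\psi=b_j$ on $X_j$. Disjoint compact sets lie at positive distance, so $\psi$ is $\Lambda$-Lipschitz on $\mathcal X_\epsilon$ for some $\Lambda>0$. Apply Lemma B.1 with $Z=\mathcal X_\epsilon$ and $\rho=\epsilon/(8\Lambda)$. Choose $h$ with $\|I_h(x)-x\|\le\rho$ on $\mathcal X_\epsilon$, and set $\hat f=A\circ I_h$.

Part (i) holds because the particles lie in $K$. For $x\in X_j$, the lemma with $z=I_h(x)$ and $u=x$ gives $\mathcal W_1(\hat F(x),\delta_{b_j})\le4\Lambda\rho=\epsilon/2$. Since $b_j$ is within $\epsilon/2$ of a minimizer, (ii) follows. $\blacksquare$

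### B.3 Proof of Theorem 2.6

Let $g$ consist of the first $d$ coordinates of $\Phi\circ\boldsymbol f$, where $\boldsymbol f$ is a $C^k$ extension of $f$. Lemma B.2 with $\eta=\epsilon_f/\sqrt d$ gives an encoder with $\|\hat{\mathcal E}-g\|\le\epsilon_f$ on the cube. Apply Lemma B.1 with
$$
Z=\Phi(K),\qquad\psi=\Phi^{-1}|_Z,\qquad\rho=\epsilon_f+\frac{\epsilon_K}{2\Lambda}.
$$
Set $\hat D=A\circ I_h$, with $h$ so small that $I_h$ is the identity on the closed $\epsilon_f$-neighbourhood of $Z$. The two lemmata give (iii) and (iv). Part (i) holds because the particles lie in $K$.

For $x\in\mathcal X$ we have $g(x)\in Z$ and $\psi(g(x))=f(x)$. Lemma B.1 with $z=\hat{\mathcal E}(x)$ and $u=g(x)$ gives
$$
\mathcal W_1\big(\hat{\mathcal D}(\hat{\mathcal E}(x)),\delta_{f(x)}\big)\le2\Lambda(\epsilon_f+\rho)=\epsilon_K+4\Lambda\epsilon_f .
$$
Finally, $L(x,f(x))\le l(0)=0$ and $L\ge0$, so $f(x)$ minimizes $L(x,\cdot)$ on $K$. This proves (ii). $\blacksquare$

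## C Proofs of Corollaries

By (2) and Theorem 2.6, $\mathbb E\|Y^x-f(x)\|\le\epsilon_K+4\Lambda\epsilon_f$ on $\mathcal X$. Corollary 2.7 follows from Assumption 2.3 and Jensen's inequality for $l$. For Corollary 2.8, $\mathbb E[Y^x]$ is a convex combination of points of $K$, and $\|\mathbb E[Y^x]-f(x)\|\le\mathbb E\|Y^x-f(x)\|$. $\blacksquare$

## D Can the Printed Encoder Depth Be Attained?

This appendix shows that the original table needs a correction. It plays no part in the proofs above.

Take $m=4$, $s=d=2$, $K=[-1,1]^2\times\{0\}^2$, $\Phi=\mathrm{id}$, $L(x,y)=\|f(x)-y\|$ and $\sigma_t(u)=(1-t)u_++te^u$. These data satisfy the assumptions of [KZLD]. Moreover $d=m^{1/s}=m/s=m/2$, so all readings of their exponents agree.

Let $\mathcal F(j,\epsilon)$ be the class of encoder–decoder models whose two depths are at most $j\epsilon^{-20}$, and whose widths, $N$ and $Q$ are at most $j\epsilon^{-2}$. Each neuron may use its own $\sigma_t$. Theorem 2.7 and Table 1 of [KZLD] imply that every $C^k$ target admits a $j$ such that, for all small $\epsilon$, some model in $\mathcal F(j,\epsilon)$ has error at most $j\epsilon$. The same would then hold for every larger $j$. The next proposition contradicts this.

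**Proposition D.1.** *Let $k\ge1$ and $n>96k$. There are a $C^k$ map $f:\mathbb R^n\to K$ and positive numbers $\epsilon_j\to0$ such that, for every $j\ge1$ and $\hat F\in\mathcal F(j,\epsilon_j)$,*
$$
\sup_{x\in[0,1]^n}\mathcal W_1(\hat F(x),\delta_{f(x)})\ge2j\epsilon_j .
$$

We follow the VC-dimension method of Yarotsky (2017), using the following form of the bound of Karpinski & Macintyre (1997).

> **VC bound** (Anthony & Bartlett, 1999, Theorem 8.14). Suppose a class of $\{0,1\}$-valued functions with $p$ real parameters is computed by a program using at most $\tau$ operations. Each operation is arithmetic, an exponential, a jump conditioned on a comparison, or an output. Then the class has VC dimension at most $\tau^2p\,(p+19\log_2(9p))$.

*Proof.* Fix $j$. For $\hat F\in\mathcal F(j,\epsilon)$, consider the test "the mean of $\hat F(x)$ has positive first coordinate". One program computes all these tests with $p,\tau=O(\epsilon^{-24})$. Indeed, narrow layers can be padded with zero weights, and the two depths, $N$ and $Q$ can be treated as four more parameters, read through comparisons. The tests thus have VC dimension $O(\epsilon^{-96})$, with a constant depending on $j$ and $n$.

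Choose disjoint cubes $R_1,R_2,\dots\subseteq[0,1]^n$. Divide $R_j$ into subcubes of side $h$, and put $\epsilon=h^k/(j2^{j+1})$. The subcubes have $\operatorname{vol}(R_j)h^{-n}$ centres, while the VC dimension is $O(h^{-96k})$. For some small $h=h_j$, with corresponding $\epsilon=\epsilon_j$, the set $S_j$ of centres is therefore not shattered. Choose signs $(\xi_c)_{c\in S_j}$ such that no model in $\mathcal F(j,\epsilon_j)$ passes the test at exactly those centres with $\xi_c=+1$.

Let $\phi:\mathbb R^n\to[0,1]$ be smooth and supported in $(-\frac12,\frac12)^n$, with $\phi(0)=1$. Define
$$
g(x)=\sum_{j\ge1}2^{-j}h_j^k\sum_{c\in S_j}\xi_c\,\phi\Big(\frac{x-c}{h_j}\Big),\qquad f=(g,0,0,0).
$$
The bumps have disjoint supports and $h_j\le1$, so the $j$-th term has $C^k$ norm $O(2^{-j})$. Hence $f$ is $C^k$, and it takes values in $K$.

Every $\hat F\in\mathcal F(j,\epsilon_j)$ gives the wrong test outcome at some $c\in S_j$. There its mean is at distance at least $|g(c)|=2j\epsilon_j$ from $f(c)$. By (2), $\mathcal W_1(\hat F(c),\delta_{f(c)})$ is at least that distance. Finally, $\epsilon_j\le2^{-j}\to0$. $\blacksquare$
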